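\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ms}{\overline{M}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Convergence and failure of mass scaling in stiff nonlinear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass scaling is mostly applied to nonlinear problems, but its theory is linear. We study its convergence for finite-dimensional nonlinear models whose stiff strains have independent gradients. The central difference method is run strictly below its scaled critical step, with a mass that follows the configuration and adds inertia to the stiff strains only. If the stiff modes are not initially excited, every such smooth scaling is second order accurate, uniformly in the stiffness. If an impact excites them, we determine the limit of the method, provided the modes vary smoothly and resonances are crossed transversally. For simple, nonresonant frequencies that vary nondegenerately with the configuration, this limit is correct if and only if the scaling preserves the mode shapes and maps the eigenvalues to $\lambda_j/(1+\alpha_j+h^2\lambda_j/4)$, where $h$ is the step size and the $\alpha_j$ do not depend on the configuration. For suitable parameters, this scaling converges uniformly in the stiffness, with order $1$ without resonances and order $1/2$ with transversal ones. In contrast, deflation to a cutoff may destabilize a stable two-bar truss or create arbitrarily large amounts of energy, however small the step.
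\end{abstract}

\section{Introduction and background}
Explicit simulations of impact and forming processes are slowed down by a few stiff deformation modes, which dictate the critical time step. \emph{Mass scaling} adds artificial inertia to these modes. Two constructions serve as references. \emph{Stiffness proportional} scaling \cite{macek,olovsson} adds a multiple of the stiffness matrix to the mass matrix. \emph{Deflation} \cite{tkachuk,gonzalez} divides the largest eigenvalues by a common factor or lowers them to a cutoff. Voet, Sande and Buffa \cite{voet} placed these methods and their element-wise variants in a common algebraic framework. They identified the first one as a linear fractional transformation (LFT) of the spectrum and proved bounds on eigenvalues and condition numbers. Their article ends with a warning: the damage that mass scaling may cause in nonlinear problems has hardly been studied.

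Eigenvalue bounds cannot settle this question. In a linear problem the modes are decoupled, so that a scaling that preserves the eigenvectors confines its error to the modes it modifies. In a nonlinear problem the stiff modes rotate with the structure and their frequencies change. When they vibrate, they exert a force on the slow motion, which persists at infinite stiffness. This effect was analyzed by Rubin and Ungar \cite{rubin}, Takens \cite{takens} and Bornemann \cite{bornemann} for the model
\begin{equation}\label{eq:model}
M\ddot q=f(q)-\varepsilon^{-2}G(q)^Tg(q),\qquad q(0)=q_0,\quad \dot q(0)=v_0,\quad g(q_0)=0.
\end{equation}
Here $M$ is the mass matrix, $g$ collects the stiff strains (e.g.\ axial strains of bars, volumetric strains or penalized constraints), $G$ is its Jacobian, $f$ contains all other forces and $\varepsilon$ is small. We speak of a \emph{smooth motion} if $G(q_0)v_0=0$ and of an \emph{impact} otherwise. Without scaling, an explicit method needs a step size $h=O(\varepsilon)$.

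The closest earlier work belongs to geometric numerical integration. For smooth motions, implicit Runge--Kutta methods were analyzed in \cite{lubich}, and linearly implicit methods were developed in \cite{zhang,tao}. A configuration-dependent mass, enforced through nonlinear constraints, was proposed in \cite{plechac} for molecular sampling. Impacts are more delicate. The midpoint rule may fail at large steps \cite{ascher}, and Hairer and Lubich \cite{hairerlubich} showed for a single varying frequency that the unscaled central difference method nearly conserves a modified action and energy when $h/\varepsilon$ is fixed. First order accuracy, uniformly in $\varepsilon$, is achieved by the impulse methods studied by Lubich and Weiss \cite{lubichweiss}, which still solve the stiff subproblem on its own time scale. Adiabatic integrators \cite[Chapter XIV]{hlw} avoid this by working in coordinates that diagonalize the oscillations. One may also enlarge $\varepsilon$ artificially \cite{vanden} and resolve the slower oscillations. Finally, for a \emph{constant} frequency, McLachlan and Stern \cite{mclachlan} singled out the scaled mass $M+h^2K/4$, where $K$ is the stiffness matrix, for its consistent treatment of slow energy exchange.

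To our knowledge, none of these results determines which mass scalings converge for \eqref{eq:model}. A constant scaled mass distorts the rotational inertia (Lemma \ref{lem:constant}). We therefore consider masses that are updated at each step and add inertia to the stiff strains only, and we answer three questions.
\begin{enumerate}
\item \emph{Does the linear stability condition suffice for smooth motions?} It does. If it holds with a margin, the error is $O(h^2)$, however large $h/\varepsilon$ is (Theorem \ref{th:smooth}).
\item \emph{What is computed after an impact?} If the modes vary smoothly and resonances are crossed transversally, the method converges to an explicit limit system, which depends on the scaling (Theorem \ref{th:limit}). For deflation to a cutoff, this system may be unstable or create energy (Section \ref{se:examples}).
\item \emph{Which scalings give the correct limit?} On any model with simple, nonresonant and nondegenerately varying frequencies, exactly one family does, among the scalings with simple and nonresonant spectrum (Theorem \ref{th:iff}). This is our main result. The family consists of LFTs and yields a method that converges uniformly in the stiffness, with one linear solve per step and no substeps, nonlinear iterations or eigenvectors (Theorem \ref{th:lft}).
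\end{enumerate}
Errors are measured against the exact solution of the unscaled model. Our constants are independent of $h$ and $\varepsilon$ but depend on the model and the final time. In particular, we do not claim uniformity under mesh refinement. The proofs use the classical method of averaging, in the spirit of \cite[Chapter XIV]{hlw}.

Section \ref{se:scaling} introduces the method and analyzes constant and updated scalings in turn. Section \ref{se:examples} works out two examples in closed form, and Section \ref{se:conclusion} concludes.

\section{Mass scaling for nonlinear problems}\label{se:scaling}
Let $M$ be constant, symmetric and positive definite, and let $f\colon\R^n\to\R^n$ and $g\colon\R^n\to\R^m$ be smooth. We work near the manifold
\[
\N=\{q\in\R^n\colon g(q)=0,\ \operatorname{rank}G(q)=m\},
\]
assume that $q_0\in\N$, and denote the solution of \eqref{eq:model} by $q^\varepsilon$. Scalings are built from the material stiffness matrix $K(q)=\varepsilon^{-2}G(q)^TG(q)$. We write $F'[\xi]$ for the derivative of $F$ in the direction $\xi$, and $g''[\xi,\eta]=G'[\xi]\eta$. An overline marks scaled quantities and a star denotes complex conjugation.

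Given a scaled mass $\Ms(q)=M+E(q)$, the central difference method in staggered form reads
\begin{equation}\label{eq:scheme}
\hat q_k=q_k+\tfrac h2v_k,\qquad
\Ms(\hat q_k)(v_{k+1}-v_k)=h\,(f-\varepsilon^{-2}G^Tg)(\hat q_k),\qquad
q_{k+1}=\hat q_k+\tfrac h2v_{k+1}.
\end{equation}
It starts from the data of \eqref{eq:model}, and $q_k$ approximates $q^\varepsilon(t_k)$ at $t_k=kh$. Throughout, $0<\varepsilon\le\gamma h$ for an arbitrary fixed $\gamma$. The gain in step size, which is proportional to $h/\varepsilon$, may thus be arbitrarily large.

\subsection{Constant mass scaling}
It is well known that scaling may alter the rotational inertia (see the discussion in \cite{voet}). If a constant mass must remain stable under large rotations, this cannot be avoided.

\begin{lemma}\label{lem:constant}
Let $q$ consist of nodal positions $q^i\in\R^3$, let $M=\diag(m_i)\otimes I_3$ and let $g$ be invariant under rotations. For a unit vector $e$, let $r=(e\times q^i)_i\neq0$, let $\mathcal R$ rotate all nodes by a quarter turn about $e$, and set $d=\mathcal R^Tr$. If $h^2\lambda_{\max}(K(\mathcal Rq),\Ms)\le4$, then
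\[
\frac{r^T\Ms r}{r^TMr}\ge\frac{h^2}{4\varepsilon^2}\,\frac{|G(q)d|^2}{d^TMd}.
\]
\end{lemma}
\begin{proof}
Invariance gives $K(\mathcal Rq)=\mathcal RK(q)\mathcal R^T$. Hence $4r^T\Ms r\ge h^2d^TK(q)d$, while $r^TMr=d^TMd$.
\end{proof}

The left-hand side is the ratio of the scaled to the true moment of inertia, and $d$ is a uniform stretch perpendicular to the axis. Unless this stretch leaves all stiff strains unchanged to first order, the ratio grows at least like the square of the gain.

\subsection{Updated mass scaling}
\subsubsection{Preliminaries}
\begin{definition}[Selective scaling]
A symmetric positive definite matrix $\Ms(q)=M+E(q)$ is \emph{selective} if $E(q)$ vanishes on $\ker K(q)$.
\end{definition}

If $g$ is invariant under rigid motions, a selective scaling preserves the inertia of all rigid body modes in every configuration. The change of variables $q\mapsto M^{1/2}q$ commutes with \eqref{eq:scheme}, so we assume from now on that $M=I$. We set
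\[
S=GG^T,\qquad G^+=G^TS^{-1},\qquad P=I-G^+G.
\]
On $\N$, the matrix $P$ projects orthogonally on the tangent space. It is also the derivative of the nearest point projection $\pr$ onto $\N$. If $\omega_j^2$ are the eigenvalues of $S$, the nonzero eigenvalues of $(K,M)$ are $\lambda_j=\omega_j^2/\varepsilon^2$.

\begin{lemma}\label{lem:form}
The selective scalings are the matrices $\Ms=I+G^TDG$ with $D$ symmetric and $S^{-1}+D\succ0$. Let
\begin{equation}\label{eq:Phi}
\Phi=(h/\varepsilon)^2(S^{-1}+D)^{-1}.
\end{equation}
If $\Phi e=\varphi e$, then $G^+e$ is an eigenvector of $(K,\Ms)$ with eigenvalue $\overline\lambda=\varphi/h^2$. Moreover, with all coefficients evaluated at $\hat q_k$,
\begin{equation}\label{eq:kick}
v_{k+1}-v_k=hPf-G^+(\Phi g/h-hb),\qquad b=(\varepsilon/h)^2\Phi(G^+)^Tf.
\end{equation}
\end{lemma}
\begin{proof}
If $E$ is symmetric and $EP=0$, then $E=G^TDG$ with $D=(G^+)^TEG^+$, and conversely. Thus $\Ms=P+G^T(S^{-1}+D)G$ and $\Ms^{-1}=P+G^+(S^{-1}+D)^{-1}(G^+)^T$. The claims follow by substitution.
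\end{proof}

A selective scaling is therefore described by the matrix $\Phi(q)$, and the strict linear stability condition reads $\Phi\prec4I$. The methods reviewed in \cite{voet} take the following form when applied to all stiff modes.
\begin{itemize}
\item Deflation by a factor $1+\alpha$ has $D=\alpha S^{-1}$ and $\Phi=c^2S$, where $c^2=h^2/((1+\alpha)\varepsilon^2)$.
\item Stiffness proportional scaling, $E=\beta h^2K$, has $\Phi^{-1}=\beta I+(\varepsilon/h)^2S^{-1}$.
\item Global deflation to the cutoff $\varphi_0/h^2$ has $\Phi=\varphi_0I$.
\item Local deflation to the same cutoff has $\Phi^{-1}=\varphi_0^{-1}I+(\varepsilon/h)^2(S^{-1}-\diag(S_e^{-1}))$, where $g$ is grouped by elements and $S_e$ is the element counterpart of $S$.
\end{itemize}

\begin{definition}[Admissible scaling]
A selective scaling is \emph{admissible} if $\Phi$ is smooth, independent of $h$ and $\varepsilon$, and satisfies $0\prec\Phi\prec4I$ in the region considered.
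\end{definition}

In other words, we fix the scaled frequencies relative to the step size and let \eqref{eq:Phi} determine the added mass. In the second and fourth examples, $\Phi$ is independent of $h$ when the gain is fixed. Unbounded gains for these two methods are covered by the last assertions of Theorems \ref{th:smooth} and \ref{th:limit}. We define
\[
\Omega=\big(\Phi(I-\Phi/4)^{-1}\big)^{1/2},\qquad C_\pm=I\pm\tfrac i2\Omega,\qquad Q=C_+C_-^{-1}.
\]
The matrix $Q$ is unitary and $I-Q$ is invertible. Let $\hat q_{-1}=q_0-\frac h2v_0$, so that $\hat q_k-\hat q_{k-1}=hv_k$ for all $k\ge0$. With
\[
\zeta_k=g(\hat q_k)/h,\qquad u_k=\zeta_k-\zeta_{k-1},\qquad z_k=(\zeta_k+\zeta_{k-1})/2,
\]
we introduce a slow position, a slow velocity and a complex amplitude:
\[
x_k=\pr(\hat q_k),\qquad p_k=P(q_k)v_k,\qquad a_k=u_k+i\Omega(x_k)z_k.
\]
Initially, $(x_0,p_0,a_0)=(q_0,P(q_0)v_0,G(q_0)v_0)+O(h)$. The next lemma is the basis of the analysis.

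\begin{lemma}\label{lem:step}
Let the scaling be admissible, let $\mathcal K\subset\N$ be compact, and assume that $|v_k|\le R$ and $\dist(q_k,\mathcal K)\le Rh$. For small $h$, with all coefficients evaluated at $x_k$,
\begin{subequations}\label{eq:step}
\begin{align}
x_{k+1}&=x_k+hp_k+O(h^2),\label{eq:stepx}\\
p_{k+1}&=p_k+h\big(Pf+\tfrac12P'[v_k]v_k+\tfrac12P'[v_{k+1}]v_{k+1}\big)+O(h^2),\label{eq:stepp}\\
a_{k+1}&=Qa_k+h\big(C_+\rho_k+i\Omega'[p_k]z_{k+1}\big)+O(h^2),\label{eq:stepa}
\end{align}
\end{subequations}
where $\rho_k=b-\Phi'[G^+\zeta_k]\zeta_k+\frac12g''[v_k,v_k]+\frac12g''[v_{k+1},v_{k+1}]$. Moreover, up to $O(h)$,
\begin{equation}\label{eq:subs}
\begin{aligned}
v_k&=p_k+G^+\re a_k, & v_{k+1}&=p_k+G^+\re(Qa_k),\\
\zeta_k&=\Omega^{-1}\im a_k+\tfrac12\re a_k,\qquad & z_{k+1}&=\Omega^{-1}\im(Qa_k).
\end{aligned}
\end{equation}
The constants depend on $\Phi$ only through bounds on its first two derivatives and the distance of its spectrum to $\{0,4\}$.
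\end{lemma}
\begin{proof}
By assumption $\zeta_{k-1}$ and $\zeta_k$ are bounded, and so are $v_{k+1}$ and $\zeta_{k+1}$ by \eqref{eq:kick}. The vector $\hat q_k-x_k$ is normal to $\N$ and of size $O(h)$. Expanding $g$ at $x_k$ gives
\begin{equation}\label{eq:normal}
\hat q_k=x_k+hG^+\zeta_k+O(h^2).
\end{equation}
By \eqref{eq:kick}, $P(\hat q_k)(v_{k+1}-v_k)=h(Pf)(\hat q_k)$. Expanding $\pr(\hat q_k+hv_{k+1})$, $P(q_k)$ and $P(q_{k+1})$ at $\hat q_k$ then yields \eqref{eq:stepx} and \eqref{eq:stepp}. Expanding $g(\hat q_{k\pm1})$ at the same point and using \eqref{eq:kick} and \eqref{eq:normal},
\begin{align*}
u_{k+1}-u_k&=G(\hat q_k)(v_{k+1}-v_k)+\tfrac h2\big(g''[v_k,v_k]+g''[v_{k+1},v_{k+1}]\big)+O(h^2)\\
&=-\Phi\zeta_k+h\rho_k+O(h^2).
\end{align*}
Let $\tilde a=u_{k+1}+i\Omega(x_k)z_{k+1}$. Since $z_k=\zeta_k-u_k/2$ and $z_{k+1}=\zeta_k+u_{k+1}/2$, we have $a_k=C_-u_k+i\Omega\zeta_k$ and $\tilde a=C_+u_{k+1}+i\Omega\zeta_k$. The identity $i\Omega(C_+^{-1}-C_-^{-1})=\Omega^2(I+\Omega^2/4)^{-1}=\Phi$ gives
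\[
C_+^{-1}\tilde a-C_-^{-1}a_k=u_{k+1}-u_k+\Phi\zeta_k=h\rho_k+O(h^2).
\]
Together with $a_{k+1}=\tilde a+i(\Omega(x_{k+1})-\Omega(x_k))z_{k+1}$, this proves \eqref{eq:stepa}. Finally, $u_l=G(q_l)v_l+O(h^2)$ and $v_l=p_l+G^+(q_l)G(q_l)v_l$ for $l=k,k+1$, from which \eqref{eq:subs} follows.
\end{proof}

\begin{remark}\label{rem:boot}
The last line of the proof and \eqref{eq:normal} at index $k+1$ give
\[
|v_{k+1}|+|q_{k+1}-x_{k+1}|/h\le C_0(|p_{k+1}|+|a_{k+1}|)+O(h),
\]
with $C_0$ independent of $R$. For large $R$ and small $h$, the hypothesis of the lemma thus propagates from step to step as long as $x_k\in\mathcal K$ and $(p_k,a_k)$ stays in a given bounded set.
\end{remark}

The exact solution obeys analogous equations. For $q=q^\varepsilon$, set $v=\dot q$, $x=\pr(q)$, $p=P(q)v$, $z=g(q)/\varepsilon$, $W=S^{1/2}$ and $a=G(q)v+iW(x)z$. As long as $x\in\mathcal K$ and $(p,a)$ is bounded, we have $q=x+\varepsilon G^+z+O(\varepsilon^2)$ and $v=p+G^+\re a+O(\varepsilon)$. Differentiating and using \eqref{eq:model} gives, up to $O(\varepsilon)$ and with coefficients evaluated at $x$,
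\begin{equation}\label{eq:exact}
\dot x=p,\qquad \dot p=Pf+P'[v]v,\qquad
\dot a=\frac i\varepsilon Wa+Gf-S'[G^+z]z+g''[v,v]+iW'[p]z.
\end{equation}

\subsubsection{Smooth motions}
When the stiff modes are not excited, the choice of scaling is immaterial and no assumption on resonances is needed.

\begin{theorem}\label{th:smooth}
Let $G(q_0)v_0=0$, and assume that the constrained motion $X(t)\in\N$, defined by $P(\ddot X-f)=0$, $X(0)=q_0$ and $\dot X(0)=v_0$, exists on $[0,T]$. For every admissible scaling, all small $h$ and all $0<\varepsilon\le\gamma h$,
\[
\max_{t_k\le T}|q_k-q^\varepsilon(t_k)|\le Ch^2.
\]
The same holds if $\Phi$ depends on $h$ and $\varepsilon$, provided it is bounded in $C^2$ and its spectrum stays in a compact subset of $(0,4)$.
\end{theorem}
\begin{proof}
We argue as long as $|a_k|\le1$ and $(x_k,p_k)$ lies in a fixed small neighborhood of $(X,\dot X)(t_k)$. By Remark \ref{rem:boot} and induction, the bounds below show that this holds up to time $T$ for small $h$.

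We first bound the amplitude. By Lemma \ref{lem:step},
\[
a_{k+1}=Q(x_k)a_k+hr_k+O(h|a_k|+h^2),\qquad r_k=C_+(b+g''[p_k,p_k]).
\]
Both $r_k$ and $Q(x_k)$ change by $O(h)$ per step. Hence $\tilde a_k=a_k-h(I-Q(x_k))^{-1}r_k$ satisfies $\tilde a_{k+1}=Q(x_k)\tilde a_k+O(h|\tilde a_k|+h^2)$. Since $Q$ is unitary and $\tilde a_0=O(h)$, Gronwall's lemma gives $a_k=O(h)$. Consequently, on each segment $q=q_k+sv_k$ with $|s|\le h/2$,
\begin{equation}\label{eq:small}
g(q)=O(h^2),\qquad q-\pr(q)=O(h^2),\qquad G(q)v_k=O(h).
\end{equation}

We now turn to the slow variables. For a state $(q,v)$, write $p=P(q)v$ and define
\[
\ell(q,p)u=P'[p]G^+u+P'[G^+u]p,\qquad Z(q,v)=\big(\pr(q),\ p-\ell(q,p)g(q)\big).
\]
Along a segment, $\frac{d}{ds}p=P'[v]v=P'[p]p+\ell\,Gv+O(h^2)$ and $\frac d{ds}(\ell g)=\ell\,Gv+O(h^2)$ by \eqref{eq:small}. Therefore
\[
\tfrac{d}{ds}Z=F_1(Z)+O(h^2),\qquad F_1(x,p)=(p,P'(x)[p]p).
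\]
The velocity update \eqref{eq:kick} changes $Z$ by $hF_2(Z)+O(h^3)$, where $F_2(x,p)=(0,(Pf)(x))$. Up to local errors $O(h^3)$, the sequence $Z(q_k,v_k)$ is thus the Strang splitting of $\dot Z=F_1(Z)+F_2(Z)$, started from $(q_0,v_0)$. The solution of this equation is $(X,\dot X)$, as one sees by differentiating $\dot X=P\dot X$. Hence $q_k=X(t_k)+O(h^2)$.

For the exact solution, \eqref{eq:exact} shows that $\tilde a=a-i\varepsilon W^{-1}(Gf+g''[p,p])$ satisfies $\dot{\tilde a}=i\varepsilon^{-1}W\tilde a+O(|\tilde a|+\varepsilon)$. Since $W$ is symmetric and $a(0)=0$, we obtain $a=O(\varepsilon)$. Then \eqref{eq:small} holds with $\varepsilon$ in place of $h$, and $\dot Z=F_1(Z)+F_2(Z)+O(\varepsilon^2)$. The same continuation argument gives $q^\varepsilon=X+O(\varepsilon^2)$ on $[0,T]$.
\end{proof}

\subsubsection{Impacts}
Let now $v_0$ be arbitrary. We say that $\Phi$ has \emph{smooth modes} if, on the relevant open part of $\N$,
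\[
\Phi=\sum_{j=1}^r\varphi_j\Pi_j
\]
with smooth functions $\varphi_j$ and smooth, mutually orthogonal projectors $\Pi_j$ summing to the identity. Eigenvalues may be multiple and may cross. We define $\theta_j\in(0,\pi)$ by $\varphi_j=4\sin^2(\theta_j/2)$. The eigenvalues of $\Omega$ and $Q$ are then $\Omega_j=2\tan(\theta_j/2)$ and $e^{i\theta_j}$.

\begin{definition}[Limit system]
The \emph{limit system} of the scaling governs $X(t)\in\N$ and $A_1(t),\dots,A_r(t)\in\R^m$:
\begin{subequations}\label{eq:limit}
\begin{align}
\xi^T(\ddot X-f)&=\frac14\sum_{j=1}^rA_j^T(S^{-1})'[\xi]A_j\qquad\text{for all }\xi\text{ tangent to }\N\text{ at }X,\label{eq:limitX}\\
\dot A_j&=\Big(\dot\Pi_j+\Pi_j\dot GG^++\frac{\dot\Omega_j}{2\Omega_j}I\Big)A_j.\label{eq:limitA}
\end{align}
\end{subequations}
Dots denote derivatives along $X$. The initial values are $X(0)=q_0$, $\dot X(0)=Pv_0$ and $A_j(0)=\Pi_jGv_0$.
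\end{definition}

The vector $A_j$ remains in the range of $\Pi_j$. Indeed, $\Pi_j\dot\Pi_j=\dot\Pi_j(I-\Pi_j)$, so that $(I-\Pi_j)A_j$ solves a homogeneous linear equation. We also need another expression for the force. Let $w=G^+A=G^T\sigma$ with $\sigma=S^{-1}A$. Differentiating $PG^T=0$ shows that $P'[w]w=-PG'[w]^T\sigma$ is tangent. By the symmetry of $g''$, for tangent $\xi$,
\begin{equation}\label{eq:force}
\tfrac12\xi^TP'[w]w=-\tfrac12\sigma^TG'[\xi]G^T\sigma=\tfrac14A^T(S^{-1})'[\xi]A.
\end{equation}

\begin{definition}[Resonances]
The angles $\theta=(\theta_1,\dots,\theta_r)$ are \emph{nonresonant} (respectively \emph{transversal}) along $X$ if the functions $t\mapsto e^{i\nu\cdot\theta(X(t))}-1$ have no zeros (respectively only simple zeros) in $[0,T]$, for all $\nu\in\mathbb Z^r$ with $0<|\nu|_1\le3$. The same terms apply to the frequencies $\omega$, with the functions $t\mapsto\nu\cdot\omega(X(t))$.
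\end{definition}

\begin{theorem}\label{th:limit}
Let the scaling be admissible with smooth modes, and let the solution of \eqref{eq:limit} exist on $[0,T]$. If the angles are transversal along $X$, then for all small $h$ and all $0<\varepsilon\le\gamma h$,
\[
\max_{t_k\le T}\big(|q_k-X(t_k)|+|P(q_k)v_k-\dot X(t_k)|\big)\le C\sqrt h.
\]
If they are nonresonant, the bound is $Ch$. The same holds if the method uses $\Phi+O(h^2)$ instead of $\Phi$.
\end{theorem}
\begin{proof}
A perturbation of $\Phi$ of size $O(h^2)$ only affects the remainders in Lemma \ref{lem:step}, so we may ignore it.

\emph{Step 1: removing the phases.} Let $a_k^j=\Pi_j(x_k)a_k$, and let dots denote derivatives at $x_k$ in the direction $P(x_k)p_k=p_k+O(h)$. By \eqref{eq:step},
\begin{equation}\label{eq:aj}
a_{k+1}^j=e^{i\theta_j}a_k^j+h\big(\dot\Pi_jQa_k+(1+\tfrac i2\Omega_j)\Pi_j\rho_k+i\Pi_j\dot\Omega z_{k+1}\big)+O(h^2).
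\end{equation}
We insert \eqref{eq:subs}, with $a_k=\sum_la_k^l$, $Qa_k^l=e^{i\theta_l}a_k^l$ and $\Omega a_k^l=\Omega_la_k^l$. The coefficients of $h$ in \eqref{eq:stepp} and \eqref{eq:aj} become polynomials of degree at most two in the $a_k^l$ and their conjugates. Define
\[
\tau_k=\sum_{l<k}\theta(x_l)\in\R^r,\qquad A_{j,k}=e^{-i\tau_{k,j}}a_k^j,\qquad Y_k=(x_k,p_k,A_{1,k},\dots,A_{r,k}).
\]
Then
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k+h\sum_{|\nu|_1\le3}e^{i\nu\cdot\tau_k}F_\nu(Y_k)+O(h^2),
\end{equation}
where the functions $F_\nu$ are locally bounded and Lipschitz, uniformly in $\varepsilon\le\gamma h$.

\emph{Step 2: the mean term.} In \eqref{eq:aj}, the only monomials with $\nu=0$ are those that are complex linear in $a_k^j$. There are three contributions.
\begin{itemize}
\item The first term gives $e^{i\theta_j}\dot\Pi_ja_k^j$.
\item The linear part of $\rho_k$ is $\dot GG^+\re(a_k+Qa_k)$. Since $(1+\frac i2\Omega_j)(1+e^{i\theta_j})/2=e^{i\theta_j}$, the second term gives $e^{i\theta_j}\Pi_j\dot GG^+a_k^j$.
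\item Since $\Pi_j\dot\Pi_l\Pi_j=0$ for all $l$, we have $\Pi_j\dot\Omega\Pi_j=\dot\Omega_j\Pi_j$. The third term gives $e^{i\theta_j}\dot\Omega_ja_k^j/(2\Omega_j)$.
\end{itemize}
The common factor $e^{i\theta_j}$ is absorbed by $\tau_{k+1}$, which leaves the right-hand side of \eqref{eq:limitA}. The $x$-component of $F_0$ is $p$, and its $p$-component is
\[
Pf+P'[p]p+\tfrac12\sum_j\re\big(P'[G^+A_j]G^+A_j^*\big).
\]
By \eqref{eq:force}, the real solution $Y=(X,\dot X,A_1,\dots,A_r)$ of \eqref{eq:limit} therefore solves $\dot Y=F_0(Y)$. Moreover, $Y_0=Y(0)+O(h)$.

\emph{Step 3: the oscillating terms.} Fix a small $\eta>0$ and assume that $|Y_l-Y(t_l)|\le\eta$ for $l\le k$. By Remark \ref{rem:boot}, \eqref{eq:Y} holds for these indices. For $\nu\ne0$, let
\[
d_{\nu,l}=e^{i\nu\cdot\theta(x_l)}-1,\qquad \chi_{\nu,l}=\frac{d_{\nu,l}^*}{|d_{\nu,l}|^2+h},\qquad \Delta_l=\sum_{0<|\nu|_1\le3}\frac1{|d_{\nu,l}|^2+h}\ge\frac15.
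\]
As $d_{\nu,l}$ changes by $O(h)$ per step, $|d_{\nu,l}|^2+h$ changes by a bounded factor, and
\[
|\chi_{\nu,l}|\le\sqrt{\Delta_l},\qquad |1-\chi_{\nu,l}d_{\nu,l}|\le h\Delta_l,\qquad |\chi_{\nu,l+1}-\chi_{\nu,l}|\le Ch\Delta_l.
\]
Set $\widetilde Y_l=Y_l-h\sum_{\nu\ne0}\chi_{\nu,l}e^{i\nu\cdot\tau_l}F_\nu(Y_l)$. Since $e^{i\nu\cdot\tau_{l+1}}-e^{i\nu\cdot\tau_l}=d_{\nu,l}e^{i\nu\cdot\tau_l}$, these bounds and \eqref{eq:Y} give
\[
\widetilde Y_{l+1}=\widetilde Y_l+hF_0(\widetilde Y_l)+O(h^2\Delta_l).
\]
This is a perturbed Euler method, and Gronwall's lemma yields
\begin{equation}\label{eq:gronwall}
|Y_k-Y(t_k)|\le C\Big(h\max_{l\le k}\sqrt{\Delta_l}+h^2\sum_{l<k}\Delta_l\Big).
\end{equation}

If the angles are nonresonant and $\eta$ is small, then $\Delta_l\le C$ and the right-hand side is $O(h)$. Suppose they are transversal. Outside small fixed intervals around the finitely many resonance times, $|d_{\nu,l}|$ is still bounded below. By \eqref{eq:stepx}, the increment of $\nu\cdot\theta(x_l)$ is $h\frac{d}{dt}\nu\cdot\theta(X(t_l))+O(h\eta+h^2)$. On each of these intervals, $\nu\cdot\theta(x_l)$ thus stays near one multiple of $2\pi$ and moves monotonically by at least $h/C$ per step. It follows that
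\[
h^2\sum_{l<k}\Delta_l\le Ch+Ch^2\sum_{l\in\mathbb Z}\frac1{l^2h^2+h}\le C\sqrt h,
\]
and also $h\sqrt{\Delta_l}\le C\sqrt h$. In both cases \eqref{eq:gronwall} is below $\eta/2$ for small $h$. Since $Y_{k+1}-Y_k=O(h)$, the assumption extends to $k+1$, and by induction to all of $[0,T]$. Finally, $q_k=x_k+O(h)$.
\end{proof}

The next lemma is the classical description of the exact solution \cite{takens,bornemann}; see also \cite{hlw,lubichweiss} for error bounds. We derive the version that we need from the same argument.

\begin{lemma}\label{lem:hom}
Let $S=\sum_j\omega_j^2\Pi_j^S$ have smooth modes. Let the \emph{homogenized motion} $X^{\rm hom}$ be the solution of \eqref{eq:limit} with $\Pi_j=\Pi_j^S$ and $\Omega_j=\omega_j$, and assume that it exists on $[0,T]$. Then $\max_{t\le T}|q^\varepsilon-X^{\rm hom}|$ is $O(\sqrt\varepsilon)$ if the frequencies are transversal along $X^{\rm hom}$, and $O(\varepsilon)$ if they are nonresonant.
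\end{lemma}
\begin{proof}
In \eqref{eq:exact}, set $\tau=\varepsilon^{-1}\int_0^t\omega(x)\,dt$ and $A_j=e^{-i\tau_j}\Pi_j^Sa$. Then $Y=(x,p,A_1,\dots,A_r)$ satisfies $\dot Y=\sum_{|\nu|_1\le3}e^{i\nu\cdot\tau}F_\nu(Y)+O(\varepsilon)$. Apart from $i\varepsilon^{-1}Wa$, the terms of $\dot a$ that are linear in $a$ are $2\dot GG^+\re a+i\dot WW^{-1}\im a$. Hence $F_0$ is the field of Step 2 with $\Pi_j=\Pi_j^S$ and $\Omega_j=\omega_j$. Define $\chi_\nu$, $\Delta$ and $\widetilde Y$ as in Step 3, with $d_\nu=i\nu\cdot\omega(x)$ and $\varepsilon$ in place of $h$. Then $\widetilde Y-Y=O(\varepsilon\sqrt\Delta)$ and $\frac d{dt}\widetilde Y=F_0(\widetilde Y)+O(\varepsilon\Delta)$. The conclusion follows as before, since $\varepsilon\int_\R(t^2+\varepsilon)^{-1}dt=\pi\sqrt\varepsilon$.
\end{proof}

The two limits are easily compared when the scaling preserves the mode shapes.

\begin{corollary}\label{cor:modal}
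Assume that $\Pi_j=\Pi_j^S$ for all $j$, and let $e_j=\frac12|G^+A_j|^2$ be the energy of mode $j$. Then \eqref{eq:limit} reduces to
\begin{equation}\label{eq:modal}
P\Big(\ddot X-f+\sum_je_j\nabla\log\omega_j\Big)=0,\qquad e_j(t)=e_j(0)\,\frac{\Omega_j(X(t))}{\Omega_j(q_0)}.
\end{equation}
The homogenized motion solves the same equations with $\omega_j$ in place of $\Omega_j$.
\end{corollary}
\begin{proof}
For $A$ in the range of $\Pi_j$, we have $A^T\dot\Pi_jA=0$ and $A^T\dot GG^+A=A^T\dot SA/(2\omega_j^2)=|A|^2\dot\omega_j/\omega_j$. By \eqref{eq:limitA}, $|A_j|^2/(\omega_j^2\Omega_j)=2e_j/\Omega_j$ is constant. Moreover, $\frac14A_j^T(S^{-1})'[\xi]A_j=\frac14|A_j|^2(\omega_j^{-2})'[\xi]=-e_j\omega_j'[\xi]/\omega_j$.
\end{proof}

In particular, the limit of the method obeys the energy balance
\[
\frac d{dt}\Big(\frac12|\dot X|^2+\sum_je_j\Big)=f^T\dot X+\sum_je_j\frac d{dt}\log\frac{\Omega_j}{\omega_j}.
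\]
The last sum is a spurious power supplied by the method. It does not decrease with the step size.

\subsubsection{Linear fractional transformations}
We can now characterize the convergent scalings. The statement concerns one given model, and the scaling may be global or local.

\begin{theorem}\label{th:iff}
Consider an admissible scaling and a connected open set $\mathcal O\subseteq\N$. Assume that at every point of $\mathcal O$:
\begin{itemize}
\item $S$ and $\Phi$ have simple eigenvalues, with $\nu\cdot\omega\ne0$ and $\nu\cdot\theta\notin2\pi\mathbb Z$ for $0<|\nu|_1\le3$;
\item the tangential gradients of $\omega_1^{-2},\dots,\omega_m^{-2}$ are nonzero and pairwise distinct.
\end{itemize}
Let $\varepsilon=\varepsilon(h)\in(0,\gamma h]$ be arbitrary. The following statements are equivalent.
\begin{enumerate}
\item For all $q_0\in\mathcal O$ and $v_0\in\R^n$, there is $T>0$ such that $\max_{t_k\le T}|q_k-q^\varepsilon(t_k)|\to0$ as $h\to0$.
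\item On $\mathcal O$, the pairs $(K,\Ms)$ and $(K,M)$ have the same eigenvectors, and there are constants $c_j>0$ such that the corresponding nonzero eigenvalues satisfy
\begin{equation}\label{eq:lft}
\overline\lambda_j=\frac{\lambda_j}{1+\alpha_j+h^2\lambda_j/4},\qquad 1+\alpha_j=\frac{h^2}{c_j^2\varepsilon^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Simple eigenvalues have smooth modes. By Theorem \ref{th:limit} and Lemma \ref{lem:hom}, the first statement means that $X=X^{\rm hom}$ for small times, for all data. By Lemma \ref{lem:form}, the second one means that $\Pi_j=\Pi_j^S$, after renumbering, and $\varphi_j=c_j^2\omega_j^2/(1+c_j^2\omega_j^2/4)$. The last relation is equivalent to $\Omega_j=c_j\omega_j$. Corollary \ref{cor:modal} thus shows that the second statement implies the first.

Conversely, assume that $X=X^{\rm hom}$ for all data. We compare \eqref{eq:limitX} for both motions at $t=0$. Since $G(q_0)v_0$ is arbitrary, for every tangent $\xi$,
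\[
\sum_j\Pi_j(S^{-1})'[\xi]\Pi_j=\sum_j\Pi_j^S(S^{-1})'[\xi]\Pi_j^S=\sum_j(\omega_j^{-2})'[\xi]\,\Pi_j^S.
\]
The left-hand side commutes with $\Phi$. By the second assumption, we may choose $\xi$ such that the numbers $(\omega_j^{-2})'[\xi]$ are distinct. Then $\Phi$ commutes with every $\Pi_j^S$. As this holds at every point and the eigenvalues are simple, $\Pi_j=\Pi_j^S$ on $\mathcal O$ after renumbering.

Corollary \ref{cor:modal} now applies. Choose data that excite mode $j$ only. Since $P\nabla\omega_j\ne0$ and the two motions coincide, their energies $e_j(t)$ coincide as well. Hence $\Omega_j/\omega_j$ is constant along $X$. The point $X(0)\in\mathcal O$ and the tangent vector $\dot X(0)$ are arbitrary, so $\Omega_j/\omega_j$ is constant on $\mathcal O$.
\end{proof}

Under these assumptions, deflation by a uniform factor is therefore inconsistent after an impact, and stiffness proportional scaling at a fixed gain is consistent only for $\beta=1/4$. The unscaled method at a fixed ratio $h/\varepsilon$ is inconsistent too, in agreement with \cite{hairerlubich}. Taking all $c_j$ equal to $c$ in \eqref{eq:lft} combines the two classical constructions:
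\begin{equation}\label{eq:Mlft}
\Ms=M+\alpha\,G^T(GM^{-1}G^T)^{-1}G+\frac{h^2}4K,\qquad 1+\alpha=\frac{h^2}{c^2\varepsilon^2}.
\end{equation}
This scaling has $\Phi=c^2S(I+c^2S/4)^{-1}$ and is admissible for every $c>0$. It converges under assumptions on the physical problem alone.

\begin{theorem}\label{th:lft}
Let $S$ have smooth modes, let $X^{\rm hom}$ exist on $[0,T]$, and let the frequencies be transversal along it. For almost every $c>0$, the method \eqref{eq:scheme} with the mass \eqref{eq:Mlft} satisfies
\[
\max_{t_k\le T}|q_k-q^\varepsilon(t_k)|\le C\sqrt h\qquad\text{for all small }h\text{ and all }0<\varepsilon\le h/c.
\]
If the frequencies are nonresonant, the bound is $Ch$ for every sufficiently small $c$. The constant $C$ may depend on $c$.
\end{theorem}
\begin{proof}
Here $\Omega_j=c\omega_j$, so the limit system is the homogenized one for every $c$. By Theorem \ref{th:limit} and Lemma \ref{lem:hom}, we only have to examine the angles $\theta_j=2\arctan(c\omega_j/2)$ along $X^{\rm hom}$. Since $\nu\cdot\theta=c\,\nu\cdot\omega+O(c^3)$, nonresonant frequencies give nonresonant angles for small $c$.

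In the transversal case, recall that $0<\theta_j<\pi$. The only resonances with $|\nu|_1\le2$ are $\theta_i=\theta_j$. They occur when $\omega_i=\omega_j$, and $\dot\theta_i-\dot\theta_j$ is then a positive multiple of $\dot\omega_i-\dot\omega_j\neq0$. The resonances with $|\nu|_1=3$ are $\theta_i+\theta_j+\theta_l=2\pi$ and $\theta_i+\theta_j=\theta_l$, where indices may repeat. Since $c\,\partial_c\theta_j=\sin\theta_j$, the corresponding values of $\pm c\,\partial_c(\nu\cdot\theta)$ are
\[
\sin\theta_i+\sin\theta_j+\sin\theta_l>0\qquad\text{and}\qquad\sin\theta_i+\sin\theta_j-\sin(\theta_i+\theta_j)>0.
\]
In the $(t,c)$-plane, each resonance set is thus covered by countably many smooth graphs $c=c(t)$. Multiple zeros occur only at critical points of these graphs, and their critical values form a null set by Sard's theorem.
\end{proof}

\begin{remark}[Sparse form]
The limit does not depend on $\varepsilon$. One may therefore run the method with $\varepsilon$ replaced by $h/c$, as in \cite{vanden}, and keep the bounds of Theorem \ref{th:lft} with respect to the original solution $q^\varepsilon$. Then $\alpha=0$ and the update becomes
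\[
\big(M+\tfrac{c^2}4G^TG\big)(v_{k+1}-v_k)=hf-\tfrac{c^2}hG^Tg.
\]
For a lumped mass, this matrix is as sparse as $K$. Its condition number relative to $M$ is at most $1+c^2\max_j\omega_j^2/4$, whatever the gain. This variant scales the stiffness as well as the mass, a direction recommended in \cite{voet}.
\end{remark}

\begin{remark}[Energy conservation]\label{rem:energy}
Let $f=0$ and let $g$ be quadratic, as for Green--Lagrange strains. With \eqref{eq:Mlft} and $M=I$, the method conserves $|v_k|^2+c^2|y_k|^2$ exactly, where $y_k=g(q_k)/h-\frac h8g''[v_k,v_k]$. Indeed, with $G=G(\hat q_k)$, we have $y_k=\zeta_k-\frac12Gv_k$ and $y_{k+1}=\zeta_k+\frac12Gv_{k+1}$, so that
\[
v_{k+1}-v_k=-\tfrac{c^2}2G^T(y_k+y_{k+1}),\qquad y_{k+1}-y_k=\tfrac12G(v_k+v_{k+1}).
\]
It remains to multiply by $v_k+v_{k+1}$ and $c^2(y_k+y_{k+1})$ and add. This mechanism is known from the linearly implicit scheme of \cite{brugnoli}.
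\end{remark}

\section{Analytical examples}\label{se:examples}
Deflation to a cutoff makes all stiff frequencies equal and is not covered by Theorem \ref{th:iff} when $m\ge2$. In this section we assume that
\begin{equation}\label{eq:cutoff}
\Phi=\varphi_0I+O(h^2),\qquad \varphi_0\in(0,4)\setminus\{3\}.
\end{equation}
This includes global deflation for all $\varepsilon\le\gamma h$. For $\varepsilon\le h^2$, it also includes local deflation to a common cutoff and stiffness proportional scaling with $\beta>1/4$, $\beta\ne1/3$. There is a single constant angle $\theta\neq2\pi/3$, so Theorem \ref{th:limit} applies with error $O(h)$. The amplitude equation becomes $\dot A=\dot GG^+A$.

\subsection{Two-bar truss}
Two unit masses at $r_1,r_2\in\R^2$ are joined to the origin and to each other by stiff bars of unit length:
\[
g=\tfrac12\big(|r_1|^2-1,\ |r_2-r_1|^2-1\big),\qquad f=0.
\]
Let $\vartheta_1,\vartheta_2$ be the directions of the bars and $\psi=\vartheta_2-\vartheta_1$ the elbow angle. In the reference state, $\vartheta_1=0$, $\vartheta_2=\pi/2$ and $v_0=G^T(0,1)^T$. The truss is L-shaped and its outer bar vibrates axially.

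\begin{theorem}\label{th:truss}
Assume \eqref{eq:cutoff}. There is $\delta>0$ with the following property. For every $\eta>0$, there are data $q_0\in\N$ and $v_0$ within $\eta$ of the reference state and a time $T$ such that, for all small $h$,
\[
\max_{t\le T}|\psi(q^\varepsilon(t))-\pi/2|\le\eta\qquad\text{and}\qquad\max_{t_k\le T}|\psi(q_k)-\pi/2|\ge\delta.
\]
\end{theorem}
\begin{proof}
On $\N$, the kinetic energy is $\dot\vartheta_1^2+\frac12\dot\vartheta_2^2+\dot\vartheta_1\dot\vartheta_2\cos\psi$, and
\[
S=\begin{pmatrix}1&-\cos\psi\\-\cos\psi&2\end{pmatrix},\qquad
\dot GG^T=\sin\psi\begin{pmatrix}0&-\dot\vartheta_1\\\dot\vartheta_2&0\end{pmatrix}.
\]
Let $\sigma=S^{-1}A$. The amplitude equation reads $\frac d{dt}(S\sigma)=\dot GG^T\sigma$, that is, $S\dot\sigma=-G\dot G^T\sigma$. By \eqref{eq:force}, the generalized forces on $\vartheta_1$ and $\vartheta_2$ are $\frac12\sigma_1\sigma_2\sin\psi$ and its opposite. The reference state, where $\sigma=(0,1)$ and $\dot\vartheta=0$, is thus an equilibrium of the limit system. Linearizing there gives
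\[
\dot\sigma_1=-\dot\vartheta_2,\qquad\dot\sigma_2=0,\qquad\ddot\vartheta_1=\tfrac14\sigma_1,\qquad\ddot\vartheta_2=-\tfrac12\sigma_1.
\]
The only unstable eigenvalue is $1/\sqrt2$, and $\psi-\pi/2=-\frac32\sigma_1\ne0$ on its eigenvector. By the unstable manifold theorem, some solution tends to the equilibrium as $t\to-\infty$ and reaches a point where $|\psi-\pi/2|=2\delta>0$. Every point of this orbit corresponds to initial data $q_0=X$ and $v_0=\dot X+G^+A$. Starting far enough in the past and applying Theorem \ref{th:limit} proves the second inequality.

The eigenvalues of $S$ are $\omega_{1,2}^2=\frac12\big(3\mp\sqrt{1+4\cos^2\psi}\big)$. By Corollary \ref{cor:modal}, the homogenized motion conserves $\frac12|\dot X|^2+I_1\omega_1+I_2\omega_2$, where $I_j=e_j(0)/\omega_j(q_0)$. As the data approach the reference state, $\dot X(0)\to0$, $I_1\to0$ and $I_2\to1/\sqrt2$. Since $\omega_2$ has a strict local minimum at $\psi=\pi/2$, the angle then stays arbitrarily close to $\pi/2$ for all times. The frequencies remain close to $(1,\sqrt2)$ and are nonresonant. Lemma \ref{lem:hom} gives the first inequality.
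\end{proof}

\subsection{Energy growth}
Let $q=(s_1,s_2,y)\in\R^2\times\R^3$, $M=I$, $f=0$ and
\[
g(q)=By,\qquad B=\begin{pmatrix}1&s_1&0\\0&1&s_2\\0&0&1\end{pmatrix}.
\]
We start from $q_0=0$ and $v_0=(1,0,w)$, with $w=\sqrt2\,(1,0,1)$.

\begin{theorem}\label{th:growth}
The exact solution satisfies $|\dot q^\varepsilon(t)|^2\le5$ for all $t$ and $\varepsilon$. Under \eqref{eq:cutoff}, on every bounded time interval,
\[
|v_k|^2\ge1+t_k^4/4-O(h).
\]
\end{theorem}
\begin{proof}
The first claim is conservation of energy. On $\N=\{y=0\}$ we have $G=(0,B)$, so the amplitude equation is solved by $A=Bw$. By \eqref{eq:force}, the force in the direction $\xi=(\xi_1,\xi_2,0)$ is $-\frac12w^TB^{-1}B'[\xi]w=s_1\xi_2$. The limit system is $\ddot s_1=0$, $\ddot s_2=s_1$, with solution $s_1=t$, $s_2=t^3/6$. We conclude with Theorem \ref{th:limit} and $|v_k|\ge|P(q_k)v_k|$.
\end{proof}

\subsection{Summary}
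In both examples the linear stability condition holds with a margin at every step, and global deflation preserves the mode shapes exactly. The failure is thus invisible to a spectral analysis. Once the frequencies are equal, the vibration no longer follows the mode shapes of the structure, and its force is in general not conservative. The scaling \eqref{eq:Mlft} reproduces the stable truss by Theorem \ref{th:lft}. In the second example, it keeps the velocity bounded for all times by Remark \ref{rem:energy}.

\section{Conclusion}\label{se:conclusion}
For the stiff nonlinear models considered here, the reliability of an updated selective scaling depends on whether the stiff modes carry energy. If they do not, linear stability with a margin guarantees second order accuracy at any gain. If they do, the scaling enters the equations of the slow motion. Under the nondegeneracy assumptions of Theorem \ref{th:iff}, only the linear fractional transformations \eqref{eq:lft} leave these equations unchanged. This confirms the warning of \cite{voet} and also provides a remedy.

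Our analysis does not cover redundant stiff strains, scalings built from the geometric stiffness, or nonsmooth modes, for which the exact solutions may themselves lack a unique limit \cite{takens}. Estimates that are uniform under mesh refinement and a computational assessment on finite element models remain open.

\end{document}
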